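# Data-Driven Donuts in Regression Discontinuity Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inference in donut regression discontinuity (RD) designs presumes that the analyst knows how far from the cutoff the data are distorted. Noack and Rothe (2023) conjecture that valid inference cannot leave this choice to the data. We prove their conjecture for unrestricted sorting, and then characterize the qualitative restrictions on behavior under which the data can make the choice. If sorting extends to an unknown distance $d$, known only to be at most $D$, the shortest valid confidence intervals have length of order $n^{-2/5}+D^2$. One-sided sorting improves this to $n^{-2/5}+(D/n)^{1/3}+Dd$. If, in addition, the propensity to sort does not increase with distance from the cutoff, the order is $n^{-2/5}+d^2$, as if $d$ were known. For every scale-free restriction on sorting, a deterministic index gives the price of not knowing $d$ up to constant factors. The intervals that attain these bounds have correct coverage in finite samples.

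## 1. Introduction

Regression discontinuity (RD) designs compare units on the two sides of a cutoff in a running variable. The comparison is misleading if units sort across the cutoff, or if their scores are heaped on it. A common remedy, following Barreca et al. (2011), is to remove a "donut hole" around the cutoff and extrapolate from the remaining data. Noack and Rothe (2023) show that bias-aware confidence intervals (Armstrong and Kolesár, 2018; Kolesár and Rothe, 2018) remain valid after such trimming, provided that the hole contains all distorted observations. Dowd (2021) also studies inference with a given hole.

In practice the extent of the distortion is unknown, and the choice of hole matters. In the birth weight application of Noack and Rothe (2023), the estimated effect on mortality is 0.95 percentage points with no hole, 0.53 with a hole of two grams, and 0.16 with a hole of three grams. They name the choice of the donut size as an important open question. They conjecture that, for causal inference, it cannot be purely data-driven and requires subject-matter knowledge.

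This paper determines what knowledge is required. We consider restrictions on sorting that are *scale-free*: they describe how units move, but say nothing about how many move or how far from the cutoff movement extends.

First, we construct confidence intervals that use the distribution of the running variable to bound the sorting that remains outside each candidate donut. They are valid in finite samples under any restriction the analyst adopts.

Second, we give a necessary and sufficient condition for valid inference to be as precise, up to a constant, as when the donut size is known. The condition applies to every scale-free restriction. For one-sided sorting it identifies a single obstruction, namely sorting whose intensity grows linearly with distance from the cutoff.

Third, we derive the optimal length of confidence intervals in the leading cases. Let $d$ be the true extent of sorting and $D$ the analyst's upper bound on it, which may be the whole support.

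| Sorting behavior | Order of the optimal length |
|---|---|
| Unrestricted | $n^{-2/5}+D^2$ |
| One-sided | $n^{-2/5}+(D/n)^{1/3}+Dd$ |
| One-sided with declining propensity or limited overshooting; heaping at the cutoff | $n^{-2/5}+d^2$ |

The first row confirms the conjecture. The last row shows that under common behavioral assumptions no information about the size of the donut is needed.

Finally, we allow sorting to fade out gradually, so that no donut is correct. Our data-driven donut is then rate-optimal for each individual sorting profile.

The idea that the density of the running variable reveals sorting is due to McCrary (2008). Gerard et al. (2020) and Ishihara and Sawada (2020) turn the density jump into bounds on treatment effects. These bounds use limits at the cutoff, and so remain wide when sorting is intense, however short its range. Diamond and Persson (2016) and Rosenman and Rajkumar (2019) select a manipulation window by cross-validation, assuming among other things that missing and excess mass are monotone. To our knowledge, no uniform coverage or optimality result is available for such selection rules.

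Our optimality criterion and two-point arguments follow Low (1997) and Cai and Low (2004). Luo and Gao (2024) use a similar criterion for an unknown contamination share in a location model. Dümbgen (2003) and Cai et al. (2013) obtain adaptive inference from shape restrictions on the regression function, whereas we restrict the contamination. Taking the worst case over a confidence set for a nuisance parameter follows Berger and Boos (1994).

Section 2 presents the model and Section 3 the confidence intervals. Section 4 contains the general characterization, Section 5 derives the optimal rates, and Section 6 concludes. Proofs are in the Appendix.

## 2. Setup

### 2.1. Data and Estimand

The cutoff is zero. Each unit has a natural record $(X^*,Y^*)$, consisting of its score and outcome in the absence of sorting, and a record $(X^\circ,Y^\circ)$ after sorting. The unit is a *mover* if $X^\circ\ne X^*$. Otherwise it is a *stayer*, and $Y^\circ=Y^*$. The outcomes of movers are unrestricted. In a sharp design, a unit that moves across the cutoff from below has $Y^*=Y(0)$ and $Y^\circ=Y(1)$.

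We also allow arbitrary recording errors in a *core* of known radius $d_0\ge0$. The observed record $(X,Y)$ equals $(X^\circ,Y^\circ)$ if $|X^\circ|\ge d_0$, and otherwise need only satisfy $|X|<d_0$. The core is the smallest donut that the analyst will consider, and it may be empty.

A *design* $P$ is a joint distribution of the three records. We observe $n$ independent copies of $(X,Y)$. As in Noack and Rothe (2023), the estimand is
$$\tau^*=\mu^*_+-\mu^*_-,\qquad \mu^*(x)=\mathbb E(Y^*\mid X^*=x),$$
where the subscripts denote right and left limits at zero. Let $\mathcal F(M)$ be the class of functions whose second derivative is bounded in absolute value by $M$ on each side of zero.

**Assumption 1.** *All records take values in $(-1,1)\times[0,1]$, and $\mu^*\in\mathcal F(M)$. The score $X^*$ has a density $f^*$ with $|f^{*\prime\prime}|\le L$ and $\underline f\le f^*\le\bar f$ on $(-1,1)$. The constants $M,L>0$ and $0<\underline f<1/2<\bar f$ are known.*

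No smoothness is imposed on the distribution of the observed data. The bounds on the outcome and on the curvature of $f^*$ are not needed when the donut is known. Here they allow counts of units to be informative about bias.

### 2.2. Sorting Models

A *flow* is a finite measure $\pi$ on pairs $(u,v)\in\mathbb R^2$ of origins and destinations. It has bounded support, it puts no mass on $\{u=v\}$, and its first marginal has a bounded density $g$, the *departure density*. The flow of a design is $\pi(\cdot)=P((X^*,X^\circ)\in\cdot\,,\ X^\circ\neq X^*)$.

The *turnover* and the *net flow* of $\pi$ are
$$\nu(A)=\pi\{u\in A\}+\pi\{v\in A\},\qquad S(x)=\pi\{u<x\}-\pi\{v<x\}.$$
Turnover is what biases an RD estimator. The net flow is what the distribution of scores can reveal, since $S(x)=P(X^*<x)-P(X^\circ<x)$.

The analyst's knowledge of behavior is a nonempty set $\mathcal S$ of flows, the *sorting model*. Let $\pi_t$ be the image of $\pi$ under $(u,v)\mapsto(u/t,v/t)$. Its net flow is $S(tx)$ and its turnover is $\nu(tA)$.

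**Assumption 2** (Scale-Free Sorting). *If $\pi\in\mathcal S$ and $\omega$ is a finite measure with compact support in $(0,\infty)$, then $\int\pi_t\,\omega(dt)\in\mathcal S$.*

Thus a pattern of behavior that is admissible at one scale is admissible at any scale and intensity, and in populations that mix scales. The set $\mathcal S_{\rm all}$ of all flows satisfies Assumption 2. So do the following models and their unions.

**Example 1** (One-Sided Sorting). The model $\mathcal S_{\rm one}$ consists of the flows concentrated on $\{u<0\le v\}$. Units move only to obtain the treatment.

**Example 2** (Declining Propensity). For $K\ge1$, the model $\mathcal S_{\rm dec}(K)$ consists of the one-sided flows with $g(x)\le Kg(y)$ for all $x<y<0$. Destinations above the cutoff are unrestricted. With $K=\bar f/\underline f$, this covers every one-sided design in which the probability of moving does not increase with distance from the cutoff.

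**Example 3** (Limited Overshooting). For $\theta\ge0$, the model $\mathcal S_{\rm over}(\theta)$ consists of the flows concentrated on $\{u<0\le v\le\theta|u|\}$. Movers pass the cutoff by at most $\theta$ times their initial shortfall. There is no restriction on which units below the cutoff move.

**Example 4** (Heaping). The model $\mathcal S_{\rm heap}$ consists of the flows concentrated on $\{v=0\}$. Units from either side, and from an unknown range, are recorded at the cutoff.

### 2.3. Optimal Length

Fix $\alpha\in(0,1/2)$ and let $0\le d_0\le d\le D\le1$, with $D>0$. Let $\mathcal P(d)$ be the set of designs that satisfy Assumption 1 and whose flow belongs to $\mathcal S$ and is concentrated on $(-d,d)^2$. An interval $\mathcal C$ is *valid* if $P(\tau^*\in\mathcal C)\ge1-\alpha$ for all $P\in\mathcal P(D)$. The choice $D=1$ means that nothing is known about the extent of sorting. We study
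$$R_n(d,D)=\inf_{\mathcal C\text{ valid}}\ \sup_{P\in\mathcal P(d)}\mathbb E_P|\mathcal C|,$$
where $|\mathcal C|$ is the length of $\mathcal C$. If an interval is not measurable, coverage is read as inner probability and expected length as outer expectation.

Throughout, $c$ and $C$ are positive constants that depend only on $(M,L,\underline f,\bar f,\alpha)$ and may change from line to line. The symbol $\asymp$ denotes equality up to such constants.

## 3. Confidence Intervals

Consider the local linear donut estimator with donut size $h$, bandwidth $2h$ and uniform kernel. It uses the windows
$$A^+(h)=[h,2h),\qquad A^-(h)=[-2h,-h).$$
If the turnover in these windows is $V$, sorting adds a bias of order $V/h$. We therefore need an *upper* bound on $V$, which a specification test that fails to reject does not provide.

A simple case shows how such a bound can arise. Suppose that sorting is one-sided, and that the densities of departures and arrivals both decline with distance from the cutoff. For $d_0\le h\le1/3$ and $i=1,2$, let
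$$J_i=P\big(ih\le X<(i+1)h\big)-P\big(-(i+1)h\le X<-ih\big).$$
Then $J_1=3f^{*\prime}(0)h^2+V$ and $J_2=5f^{*\prime}(0)h^2+V'$, up to errors of $7Lh^3/3$ and $19Lh^3/3$, where $V'\le V$ is the turnover in the outer pair of bins. Eliminating the unknown slope gives
$$V\le(5J_1-3J_2)/2+16Lh^3.$$
The right-hand side is observable, and it is of order $h^3$ once the donut contains all sorting. The implied allowance for sorting bias is then of order $h^2$, like the usual extrapolation bias.

The general construction has three steps. Choose $h_0>0$ with $h_0\ge d_0$. For $j=0,1,\dots$ and $\star\in\{+,-\}$, put
$$h_j=2^jh_0,\qquad A_j^\star=A^\star(h_j),\qquad\lambda_j=\log\{10(j+1)(j+2)/\alpha\}.$$

*Step 1.* Let $F_Q(x)=Q(X<x)$, let $\widehat F$ be its sample analogue, and let $N_j=\#\{i:|X_i|\le h_j\}$. Call a design $Q\in\mathcal P(D)$ *plausible* if, for every $j$,
$$\sup_{|x|\le h_j}\big|\widehat F(x)-\widehat F(0)-F_Q(x)+F_Q(0)\big|\le\frac{4\sqrt{N_j\lambda_j}+\lambda_j}{n}.\tag{3.1}$$

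*Step 2.* Let $\widehat\mu_j^\star=\sum_iw_{ij}^\star Y_i$ be the intercept of a least squares regression of $Y_i$ on $X_i$ in the window $A_j^\star$. The bias-aware radius that allows for turnover $V$ is
$$\rho_j^\star(V)=\frac M2\sum_i|w_{ij}^\star|X_i^2+\Big(\frac{\lambda_j}2\sum_i(w_{ij}^\star)^2\Big)^{1/2}+\max_i|w_{ij}^\star|\big(\sqrt{nV}+\sqrt{\lambda_j}\big)^2.$$
The three terms account for extrapolation, noise and sorting. If the window contains fewer than two distinct scores, set $\widehat\mu_j^\star=0$ and $\rho_j^\star=\infty$.

*Step 3.* Let $\bar V_j^\star$ be the supremum of the turnover $\nu_Q(A_j^\star)$ over plausible designs, or zero if there are none. Let $j_\star$ minimize $\rho_j^\star(\bar V_j^\star)$, and define
$$\mathcal C^{\rm sel}=\Big[\widehat\mu^+_{j_+}-\widehat\mu^-_{j_-}\pm\big\{\rho^+_{j_+}(\bar V^+_{j_+})+\rho^-_{j_-}(\bar V^-_{j_-})\big\}\Big]\cap[-1,1].$$

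The interval $\mathcal C^{\rm sel}$ is built around an ordinary donut estimator. Its donut sizes $h_{j_+}$ and $h_{j_-}$ are selected from the scores alone. In Examples 1–4, each $\bar V_j^\star$ is the value of a linear program in the joint distribution of the scores.

For general sorting models we also use a refinement that lets the donut depend on the candidate design. Consider the pairs $(m^+,m^-)$ for which some plausible $Q$ satisfies
$$|m^\star-\widehat\mu_j^\star|\le\rho_j^\star\big(\nu_Q(A_j^\star)\big)\quad\text{for all }j\text{ and }\star.\tag{3.2}$$
Let $\mathcal C^{\rm env}$ be the convex hull of those differences $m^+-m^-$ that lie in $[-1,1]$. By construction, $\mathcal C^{\rm env}\subset\mathcal C^{\rm sel}$.

**Proposition 1.** *For every $n$ and every sorting model, $\mathcal C^{\rm env}$ and $\mathcal C^{\rm sel}$ are valid.*

## 4. The Price of an Unknown Donut

### 4.1. General Sorting Models

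An analyst who knows $d$ can achieve length of order $n^{-2/5}+d^2$ without any restriction on sorting. We define the price of knowing only the sorting model as
$$\Pi(\mathcal S)=\sup_{n\ge1}\ \sup_{0\le d_0\le d\le1}\ \frac{R_n(d,1)}{n^{-2/5}+d^2}.$$

Call a flow *hidden* if there is a polynomial $p$ of degree at most two such that
$$|S(x)-p(x)|\le|x|^3\quad\text{for all }|x|\ge1.\tag{4.1}$$
Here distance is measured in units of the donut size, and mass in units of its cube. The distribution function of $X^*$ is quadratic up to a cubic remainder. Outside the donut, a hidden flow can therefore be mistaken for a feature of the natural density. Define
$$\kappa(\mathcal S)=\sup_{\pi\in\mathcal S\text{ hidden}}\ \max_{\star\in\{+,-\}}\ \min_{j\ge0}\Big\{4^j+2^{-j}\nu\big(A^\star(2^j)\big)\Big\}\in[1,\infty].$$
The two terms in braces represent the extrapolation bias and the sorting bias from using the $j$th window. The index does not involve the sample size, the outcomes, or the constants in Assumption 1.

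**Theorem 1.** *For every sorting model that satisfies Assumption 2,*
$$c\,\kappa(\mathcal S)\le\Pi(\mathcal S)\le C\,\kappa(\mathcal S).$$
*One interval attains the upper bound for all $d$ at once: with $D=1$ and $h_0=\max\{d_0,n^{-1/5}\}$,*
$$\sup_{P\in\mathcal P(d)}\mathbb E_P|\mathcal C^{\rm env}|\le C\,\kappa(\mathcal S)\,(n^{-2/5}+d^2)\quad\text{for all }d\in[d_0,1].$$

The data can thus replace knowledge of $d$ if and only if $\kappa(\mathcal S)<\infty$. When they can, the search over donut sizes does not cost even a logarithmic factor.

The lower bound is proved with $d_0=d$ and reflects a failure of identification. If $\kappa(\mathcal S)=\infty$, an analyst whose initial donut is in fact large enough cannot confirm this with any amount of data.

### 4.2. One-Sided Sorting and Heaping

For one-sided sorting the index has a simpler description. Let $\beta(\mathcal S)$ be the supremum of the values $b$ for which some $\pi\in\mathcal S$ satisfies (4.1) with $p(x)=p_0+p_1x-bx^2$ for some $p_0,p_1$.

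**Proposition 2.** *(a) If $\mathcal S\subset\mathcal S_{\rm one}$ satisfies Assumption 2, then $\beta(\mathcal S)/3\le\kappa(\mathcal S)\le19+6\beta(\mathcal S)$.*

*(b) $\beta(\mathcal S_{\rm dec}(K))\le42K$.*

*(c) $\beta(\mathcal S_{\rm over}(\theta))\le27/(1-\theta)^2$ for $1/2\le\theta<1$, and $\beta(\mathcal S_{\rm over}(1))=\infty$.*

*(d) $\kappa(\mathcal S_{\rm heap})\le21$.*

By part (a), the only obstruction under one-sided sorting is a net flow close to a steep parabola. Such a flow removes units below the cutoff, and adds units above it, at a rate proportional to distance. It tilts the density without creating a jump or a kink. Since the models $\mathcal S_{\rm over}(\theta)$ are nested, part (c) shows that limited overshooting permits a data-driven donut exactly when $\theta<1$.

**Remark 1** (Several Mechanisms). The index of a finite union of models is the largest of their indices. The analyst therefore need not know which of Examples 2–4 applies.

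Mechanisms that operate simultaneously are a different matter. Let mass $r^3$ move from a uniform distribution on $(-1,0)$ to a uniform distribution on $(0,r)$. Let the same mass move from a uniform distribution on $(0,r)$ to zero. The two flows belong to $\mathcal S_{\rm dec}(1)$ and $\mathcal S_{\rm heap}$. Their sum has $S(x)=0$ for $|x|\ge1$ and turnover density $2r^2$ on $(0,r)$. A model that contains these sums for all $r$ has $\kappa=\infty$.

## 5. Optimal Rates

### 5.1. Three Regimes

When $\kappa(\mathcal S)=\infty$, Theorem 1 leaves open how much the data can still contribute. The next result answers this question for the leading models.

**Theorem 2.** *The following hold uniformly over $n\ge1$ and $0\le d_0\le d\le D\le1$.*

*(a) If $\mathcal S=\mathcal S_{\rm all}$, then $R_n(d,D)\asymp n^{-2/5}+D^2$.*

*(b) If $\mathcal S_{\rm over}(1)\subset\mathcal S\subset\mathcal S_{\rm one}$, then $R_n(d,D)\asymp n^{-2/5}+(D/n)^{1/3}+Dd$.*

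*(c) If $\mathcal S$ is $\mathcal S_{\rm dec}(K)$, $\mathcal S_{\rm over}(\theta)$ with $\theta<1$, $\mathcal S_{\rm heap}$, or their union, then $R_n(d,D)\asymp n^{-2/5}+d^2$. Here the upper constant also depends on $K$ and $\theta$.*

*The interval $\mathcal C^{\rm sel}$ attains all three rates. It uses $h_0=\max\{d_0,n^{-1/5}\}$ in (a) and (c), and $h_0=\max\{d_0,\min\{n^{-1/5},(nD^2)^{-1/3}\}\}$ in (b).*

Part (a) is a formal version of the conjecture of Noack and Rothe (2023). Even if no unit moves, no valid procedure improves by more than a constant factor on trimming at the prior bound $D$. The designs used in the proof belong to the causal model in their Example 1. None of the lower bounds in Theorem 2 uses recording errors in the core.

**Remark 2** (One-Sided Sorting Alone). With $D=1$, the rate in part (b) is $n^{-1/3}+d$. One-sidedness thus permits shrinking intervals without prior information on the extent of sorting. It does not permit the usual rate $n^{-2/5}$, even on data that are free of sorting. In particular, no rule that reports an interval of conventional length after passing density and donut specification tests can be valid over this model.

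### 5.2. Sorting Without a Correct Donut

Sorting may fade out without ever stopping. Let $\mathcal S_\downarrow$ consist of the one-sided flows whose turnover has a density $\gamma$ on $\mathbb R\setminus\{0\}$ that is nonincreasing in $|x|$ on each side. Bunching at the cutoff is allowed. Define the *effective donut size* of a design as
$$\delta(P)=\inf\big\{x>0:\max\{\gamma(x),\gamma(-x)\}\le x^2\big\}.$$
This is the distance at which sorting bias and extrapolation bias are of the same order.

**Theorem 3.** *Let $\mathcal S=\mathcal S_\downarrow$, $d_0=0$, $D=1$ and $h_0=n^{-1/5}$. Then, for every $P\in\mathcal P(1)$,*
$$\mathbb E_P|\mathcal C^{\rm sel}|\le C\{n^{-2/5}+\delta(P)^2\}.$$
*Conversely, let $P\in\mathcal P(1)$ be any design in which $Y^*=Y^\circ$ is a fair coin, independent of the scores. Then every valid interval satisfies $\mathbb E_P|\mathcal C|\ge c\{n^{-2/5}+\delta(P)^2\}$.*

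The lower bound holds for each admissible distribution of scores separately. It also applies to intervals that are tailored to that distribution, or that reweight or correct the observations near the cutoff. In this sense, simply discarding those observations is rate-optimal.

## 6. Conclusions

Valid inference in donut RD designs requires subject-matter knowledge, but this knowledge need not concern the size of the donut. A qualitative restriction on sorting suffices exactly when its index $\kappa$ is finite. This is the case for declining propensity, limited overshooting and heaping at the cutoff, but not for one-sided sorting alone.

Our results concern orders of magnitude. The intervals rely on concentration inequalities and will be conservative in moderate samples. Sharp constants, unbounded outcomes and discrete natural scores are not covered here.

## Appendix A. Proofs of Main Results

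### A.1. Additional Notation

Subscripts $P$ and $Q$ indicate the design, and $F_P^*(x)=P(X^*<x)$. Thus $S_P(x)=F^*_P(x)-F_P(x)$ for $|x|\ge d_0$. Let $\mu(x)=\mathbb E(Y\mid X=x)$. The function $\psi(x)=\max\{1-x^2,0\}^4$ is three times continuously differentiable. A density $f^*$ and a flow with $g\le f^*$ determine a distribution of $(X^*,X^\circ)$, in which stayers have density $f^*-g$.

For a one-sided flow, $S(x)=\pi\{u<x\}$ if $x<0$ and $S(x)=\pi\{v\ge x\}$ if $x>0$. Hence
$$\nu(A^\pm(h))=S(\pm h)-S(\pm2h).\tag{A.1}$$
We always write quadratics as $p(x)=p_0+p_1x-bx^2$, so that
$$p(\pm h)-p(\pm2h)=\mp p_1h+3bh^2,\qquad p(h)-2p(2h)+p(3h)=-2bh^2.\tag{A.2}$$

### A.2. Proof of Proposition 1

We use three standard inequalities, valid for all $\lambda>0$.

1. If $Z$ is a sum of i.i.d. variables in $[0,1]$, each of the events $\pm(\sqrt Z-\sqrt{\mathbb EZ})>\sqrt\lambda$ has probability at most $e^{-\lambda}$. This follows from Hoeffding (1963, Theorem 1), because the Kullback–Leibler divergence between Bernoulli laws with means $q$ and $q'$ is at least $(\sqrt q-\sqrt{q'})^2$.
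2. For independent $Y_i\in[0,1]$ and fixed weights, $|\sum_iw_i(Y_i-\mathbb EY_i)|$ exceeds $(\lambda\sum_iw_i^2/2)^{1/2}$ with probability at most $2e^{-\lambda}$ (Hoeffding, 1963, Theorem 2).
3. The uniform distance between a distribution function and its empirical version from $N$ draws exceeds $(\lambda/(2N))^{1/2}$ with probability at most $2e^{-\lambda}$ (Massart, 1990).

Fix $P\in\mathcal P(D)$ and $z\ge0$. Let $\mathcal E_z$ be the event that the following hold for all $j$ and $\star$, with $\lambda_j$ replaced by $\lambda=\lambda_j+z$ everywhere:

- (i) $|\sqrt{N_j}-\sqrt{\mathbb EN_j}|\le\sqrt{\lambda_j}$;
- (ii) inequality (3.1) holds for $Q=P$;
- (iii) $|\widehat\mu_j^\star-\mu^*_\star|\le\rho_j^\star(\nu_P(A_j^\star))$.

On $\mathcal E_0$, the design $P$ is plausible and $(\mu^*_+,\mu^*_-)$ satisfies (3.2). It therefore suffices to show that
$$P(\mathcal E_z^c)\le\alpha e^{-z}.\tag{A.3}$$

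Fix $j$. Statement (i) fails with probability at most $2e^{-\lambda}$, and it implies $|N_j-\mathbb EN_j|\le2\sqrt{N_j\lambda}+\lambda$. Apply inequality 3 to the observations in $[-h_j,h_j]$, conditionally on $N_j$. Except with probability $2e^{-\lambda}$, the count in every subinterval $I$ is within $\sqrt{2N_j\lambda}$ of $N_jP(X\in I\mid|X|\le h_j)$. The latter is within $|N_j-\mathbb EN_j|$ of $nP(X\in I)$. This gives (ii).

For (iii), let $B\subset A_j^\star$ be a Borel set. It lies outside the core, and $\mathbb E[(Y^*-\mu^*(X^*))\mathbf 1\{X^*\in B\}]=0$. Hence
$$\mathbb E[(\mu(X)-\mu^*(X))\mathbf 1\{X\in B\}]=\mathbb E\big[(Y^\circ-\mu^*(X^\circ))\mathbf 1\{X^\circ\in B\}-(Y^*-\mu^*(X^*))\mathbf 1\{X^*\in B\}\big].$$
Stayers contribute zero to the right-hand side, so its absolute value is at most $\nu_P(B)$. Splitting $A_j^\star$ by the sign of $\mu-\mu^*$ shows that
$$Z=\sum_i|\mu(X_i)-\mu^*(X_i)|\,\mathbf 1\{X_i\in A_j^\star\}$$
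has mean at most $n\nu_P(A_j^\star)$. Thus $Z\le\{(n\nu_P(A_j^\star))^{1/2}+\sqrt\lambda\}^2$, except with probability $e^{-\lambda}$.

Least squares weights reproduce linear functions, so
$$|\widehat\mu_j^\star-\mu^*_\star|\le\frac M2\sum_i|w_{ij}^\star|X_i^2+\Big|\sum_iw_{ij}^\star(Y_i-\mu(X_i))\Big|+Z\max_i|w_{ij}^\star|.$$
Inequality 2, applied conditionally on the scores, bounds the middle term. The total failure probability for index $j$ is at most $(2+2+2\cdot3)e^{-\lambda_j-z}$. Summing over $j$ gives (A.3). ∎

### A.3. Auxiliary Results

The first lemma is used for all upper bounds. Put $s=(nh_0)^{-1/2}$. All our choices of $h_0$ satisfy $s\le1$.

**Lemma A.1.** *Let $h=h_k\le1/2$ and $P\in\mathcal P(D)$. Suppose that $P(|X|\le x)\le(2\bar f+1)x$ for $x\ge h$, and that $X$ has a density with values in $[\underline f/2,2\bar f]$ on $\{h\le|x|<1\}$. Then there is an event $\mathcal G$ with $P(\mathcal G^c)\le Cs^2$ such that the following hold on $\mathcal E_z\cap\mathcal G$, for every $z\ge0$.*

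*(a) For all $j\ge k$ with $h_j\le1/2$, all $\star$ and all $V\geq 0$,*
$$\rho_j^\star(V)\le C(h_j^2+s+V/h_j),\qquad|\widehat\mu_j^\star-\mu^*_\star|\le C(1+z)\{h_j^2+s+\nu_P(A_j^\star)/h_j\}.$$

*(b) For every plausible $Q$ there is a quadratic $p$ with*
$$|S_Q(x)-S_P(x)-p(x)|\le C(1+z)(|x|^3+s|x|)\quad\text{for all }|x|\ge h.$$

*Proof.* Since $\lambda_j\le C2^j$ and $2^j=nh_js^2$, we have
$$\lambda_j+z\le C(1+z)nh_js^2.\tag{A.4}$$

(a) Consider the windows $A_j^\star$ with $j\ge k$ and $h_j\le1/2$. Let $\mathcal G$ be the event that each of them contains at most $4\bar fnh_j$ observations, and that its first and last thirds each contain at least $\underline fnh_j/12$. By Chebyshev's inequality, $P(\mathcal G^c)\le\sum_jC/(nh_j)\le Cs^2$.

In a window with $N$ observations and mean score $\bar X$, the weights are
$$w_{ij}^\star=\frac1N-\frac{\bar X(X_i-\bar X)}{\sum_l(X_l-\bar X)^2}.$$
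One of the two outer thirds is at distance at least $h_j/6$ from $\bar X$. On $\mathcal G$, the sum of squares is therefore at least $cnh_j^3$. It follows that $\max_i|w_{ij}^\star|\le C/(nh_j)$, that $\sum_i|w_{ij}^\star|\le C$, and that $\sum_i(w_{ij}^\star)^2\le C/(nh_j)$. Both claims now follow from (A.4) and statement (iii).

(b) Fix $|x|\ge h$ and choose $j\ge k$ with $|x|\le h_j\le2|x|$. By (i) and (A.4), $N_j\le C(1+z)nh_j$. Combining (ii), the plausibility of $Q$ and (A.4) gives
$$|(F_Q-F_P)(x)-(F_Q-F_P)(0)|\le C(1+z)s|x|.$$
Let $G=F_Q^*-F_P^*$, and let $T$ be its second-order Taylor polynomial at zero. Then $|G(x)-T(x)|\le L|x|^3/3$ for $|x|<1$. For $|x|\ge1$ we have $G(x)=0$, and Assumption 1 bounds the coefficients of $T$, so $|G(x)-T(x)|\le C|x|^3$. Since $S_Q-S_P=G-(F_Q-F_P)$ outside the core, the claim holds with $p=T-(F_Q-F_P)(0)$. ∎

The conditions of the lemma hold if $P\in\mathcal P(d)$ and $d\le h\le1/2$. In that case $S_P(x)=0$ for $|x|\ge h$, and $\nu_P(A_j^\star)=0$ for $j\ge k$.

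We record two consequences. First, since $j_\star$ minimizes the radius, on $\mathcal E_z\cap\mathcal G$ we have
$$|\mathcal C^{\rm sel}|\le C\{h^2+s+(\bar V_k^++\bar V_k^-)/h\}.\tag{A.5}$$
Second, suppose that $\mathcal C\subset[-1,1]$ satisfies $|\mathcal C|\le(1+z)W$ on $\mathcal E_z\cap\mathcal G$ for all $z\ge0$, where $W$ is a number. Integrating (A.3) over $z$ then gives
$$\mathbb E_P|\mathcal C|\le2W+Cs^2.\tag{A.6}$$

For the lower bounds, let $P_0,P_1\in\mathcal P(D)$ have estimands $\tau_0,\tau_1$. Let KL be the Kullback–Leibler divergence between their laws of one observed record. By Pinsker's inequality, a valid interval contains both estimands with $P_0$-probability at least $1-2\alpha-(n\,{\rm KL}/2)^{1/2}$. Hence
$$\mathbb E_{P_0}|\mathcal C|\ge|\tau_1-\tau_0|\,\{1-2\alpha-(n\,{\rm KL}/2)^{1/2}\}.\tag{A.7}$$

Given a distribution of $(X^*,X^\circ)$, the associated *coin design* has $(X,Y)=(X^\circ,Y^\circ)$, with $Y^*=Y^\circ$ an independent fair coin. Its estimand is zero. The second lemma shows that turnover can conceal a change in $\mu^*$.

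**Lemma A.2.** *Let $P_0$ be a coin design, and let $\varphi\in\mathcal F(M)$ take values in $[0,1/4]$. Let $B$ be a Borel set on which the second marginal of the flow has a density $a$. Suppose that, at each point of $B$,*
$$2\varphi f^*\le g+a,\qquad\text{and either }a=0\text{ or }g\le f^*/2.$$
*Then there is a design $P_1$ with the same distribution of scores, with binary outcomes, and with $\mu^*=1/2+\varphi$, such that $P_1(Y=1\mid X=x)=1/2$ whenever $x\in B$ or $\varphi(x)=0$. Moreover,*
$${\rm KL}\le4\int_{B^c}\varphi^2(f^*-g)\,dx.$$

*Proof.* On $B$ let $\xi=\varphi f^*/(g+a)\le1/2$, with the convention $0/0=0$. Give the outcomes the following success probabilities.

- For $x\notin B$: $Y^*$ has probability $1/2+\varphi(x)$ for all units with $X^*=x$, and $Y^\circ$ has probability $1/2$ for movers arriving at $x$.
- For $x\in B$: $Y^*$ has probability $1/2+\xi$ for movers leaving $x$, and $Y^\circ$ has probability $1/2-\xi$ for movers arriving at $x$. Stayers have probability $1/2+\xi a/(f^*-g)$, which is at most $1/2+2\varphi\le1$.

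On $B$ we get $(\mu^*-1/2)f^*=g\xi+a\xi=\varphi f^*$. In the observed mean on $B$, the deviations of stayers and arrivals from $1/2$ cancel. Outside $B$ the observed mean is $1/2+\varphi q$, where $q\le1$ is the share of stayers at that score. The divergence of a Bernoulli$(1/2+y)$ law from a fair coin is at most $4y^2$. Together with $q^2\le q$, this gives the bound on KL. ∎

Apply the lemma with $B=\emptyset$ and $\varphi(x)=\varepsilon n^{-2/5}\psi(n^{1/5}x)\mathbf 1\{x\ge0\}$, where $\varepsilon$ is a small constant. Then $n\,{\rm KL}\le4\bar f\varepsilon^2$. By (A.7), every valid interval satisfies
$$\mathbb E_{P_0}|\mathcal C|\ge cn^{-2/5}\quad\text{at every coin design }P_0\in\mathcal P(D).\tag{A.8}$$
Let $U$ be the coin design with uniform $X^*$ and no movers. It belongs to $\mathcal P(d)$ for all $d$, so $R_n(d,D)\ge cn^{-2/5}$ in all our models.

### A.4. Proof of Theorem 1

Write $\kappa=\kappa(\mathcal S)$.

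**Part 1: Upper bound.** Let $P\in\mathcal P(d)$, let $k$ be the first index with $h_k\ge d$, and put $h=h_k$. Then $h\le n^{-1/5}+2d$ and $s\le n^{-2/5}\le h^2$. Since $|\mathcal C^{\rm env}|\le2$, we may assume that $\kappa h^2\le1/4$.

Work on $\mathcal E_z\cap\mathcal G$, and let $Q$ be plausible. By Lemma A.1(b), $|S_Q(x)-p(x)|\le\Lambda|x|^3$ for $|x|\ge h$, where $\Lambda=C(1+z)$. By Assumption 2,
$$(\Lambda h^3)^{-1}(\pi_Q)_h\ \text{ is a hidden flow in }\mathcal S.\tag{A.9}$$
By the definition of $\kappa$, for each $\star$ there is an $l\ge0$ with
$$4^l+2^{-l}\nu_Q(A^\star_{k+l})/(\Lambda h^3)\le\kappa.$$
For $j=k+l$, this gives $h_j^2\le\kappa h^2\le1/4$ and $\nu_Q(A_j^\star)/h_j\le\Lambda\kappa h^2$. If $m^\star$ satisfies (3.2) for this $Q$, Lemma A.1(a) yields
$$|m^\star-\mu_\star^*|\le\rho_j^\star(\nu_Q(A_j^\star))+|\widehat\mu_j^\star-\mu_\star^*|\le C(1+z)\kappa h^2.$$
The right-hand side does not depend on $Q$. Hence $|\mathcal C^{\rm env}|\le C(1+z)\kappa h^2$, and (A.6) completes this part.

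**Part 2: Lower bound.** By (A.8) with $d=0$, we have $\Pi(\mathcal S)\ge c$. It remains to show that $\Pi(\mathcal S)\ge c\kappa'$ whenever $32<\kappa'<\kappa$.

By the definition of $\kappa$, there are a hidden flow $\pi\in\mathcal S$ and a side $\star$ such that
$$\nu(A^\star(2^j))\ge\kappa'2^{j-1}\quad\text{whenever }4^j\le\kappa'/2.\tag{A.10}$$
We treat $\star=+$; the other case is symmetric.

*Smoothing the flow.* Fix a smooth probability density $\omega$ that is supported in $[1,9]$ and positive on $[2,8]$. Let $\bar\pi=\int\pi_t\,\omega(t)\,dt\in\mathcal S$. Both marginals of $\bar\pi$ have densities on $(0,\infty)$, and their sum is
$$\bar\gamma(x)=\int yx^{-2}\omega(y/x)\,\nu(dy).$$
Let $\ell=(\kappa'/32)^{1/2}$. For $1\le x\le\ell$, the interval $[2x,8x]$ contains a window $A^+(2^j)$ with $2x\le2^j<4x$. Inequality (A.10) applies to this window, so
$$\bar\gamma(x)\ge c\kappa'\quad\text{for }1\le x\le\ell.\tag{A.11}$$

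The net flow of $\bar\pi$ is $\bar S=\bar p+e$, where $\bar p(x)=\int p(tx)\omega(t)\,dt$ is quadratic and
$$e(x)=\int\{S(y)-p(y)\}\,|x|^{-1}\omega(y/x)\,dy\quad\text{for }x\neq0.$$
Differentiating under the integral and using (4.1) gives $|e^{(i)}(x)|\le C|x|^{3-i}$ for $|x|\ge1$ and $i=0,\dots,3$.

On $(-1,1)$, replace $e$ by the polynomial of degree at most seven that matches these four derivatives at both endpoints. Its coefficients are bounded by a constant. Adding $\bar p$, we obtain a three times continuously differentiable function $H$ such that $H=\bar S$ on $\{|x|\ge1\}$ and $|H'''|\le C_1$, where $C_1$ depends only on $\omega$. The function $H$ has compact support because $\bar S$ does.

*Constructing the scores.* Put $\eta=L/C_1$, and take the flow and density
$$\eta d^3\,\bar\pi_{1/d}\in\mathcal S,\qquad f^*(x)=1/2+\eta d^2H'(x/d).$$
Then $|f^{*\prime\prime}|\le L$. For all sufficiently small $d>0$, the flow is concentrated on $(-1,1)^2$, and $f^*$ is a density with values in $[\underline f,\bar f]$. The departure density is $O(d^2)$, so it is also at most $f^*/2$. For $d\le|x|<1$,
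$$P(X^\circ<x)=\frac{x+1}2+\eta d^3H(x/d)-\eta d^3\bar S(x/d)=\frac{x+1}2.$$

*Constructing the outcomes.* By (A.11), the turnover density is at least $c\kappa'd^2$ on $B=[d,\ell d]$. Let
$$\varphi(x)=\varepsilon\kappa'd^2\,\psi\big(x/(\ell d)\big)\mathbf 1\{x\ge0\},$$
so that $|\varphi''|\le32\varepsilon\|\psi''\|_\infty$. Lemma A.2 applies for a small constant $\varepsilon$ that does not depend on $\kappa'$, and for all sufficiently small $d$. In the resulting design, scores outside $(-d,d)$ are uniform and their outcomes are fair coins.

Set $d_0=d$, and replace each record in the core by a uniform score on $(-d,d)$ and a fair coin. This gives a design in $\mathcal P(1)$ with $\tau^*=\varepsilon\kappa'd^2$ and the same observed distribution as $U$. By (A.7), $R_n(d,1)\ge(1-2\alpha)\varepsilon\kappa'd^2$ for every $n$. Letting $n\to\infty$ gives $\Pi(\mathcal S)\ge c\kappa'$. ∎

### A.5. Proof of Proposition 2

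For a hidden one-sided flow and $r\ge1$, equations (4.1), (A.1) and (A.2) give
$$\big|\nu(A^\pm(r))/r-(\mp p_1+3br)\big|\le9r^2.\tag{A.12}$$
Taking $r=1$ and using $\nu\ge0$, we obtain
$$|p_1|\le3b+9,\qquad\nu(A^+(1))+\nu(A^-(1))\le6b+18.\tag{A.13}$$

(a) The upper bound follows from (A.13) by taking $j=0$ in the definition of $\kappa$. For the lower bound, let $b>0$ and choose the side $\star$ on which $\mp p_1\ge0$. By (A.12), for every $r\ge1$,
$$r^2+\nu(A^\star(r))/r\ge r^2+\nu(A^\star(r))/(9r)\ge br/3\ge b/3.$$

(b) Take $r=4K+1\le5K$. The mean of $g$ on $A^-(r)$ is at most $K$ times its mean on $A^-(1)$. By (A.12) and (A.13),
$$3b(r-1)-9-9r^2\le K(6b+18).$$
Hence $6Kb\le18K+9+225K^2\le252K^2$.

(c) Limited overshooting implies $S(\theta y)\le S(-y)$ for $y>0$. Take $y=6/(1-\theta)$, so that $\theta y\ge1$. By (4.1),
$$b(1-\theta^2)y^2\le-p_1(1+\theta)y+2y^3.$$
Dividing by $(1+\theta)y$ and using (A.13) gives $6b\le3b+9+2y^2$. Hence $b\le27/(1-\theta)^2$.

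For $\theta=1$, let $S(x)=\varepsilon r^3\psi(x/r)$ with $\varepsilon=6/\|\psi'''\|_\infty$. This is the net flow of the flow that has departure density $S'$ on $(-r,0)$ and sends $u$ to $-u$. By Taylor's theorem it is hidden, with $b=4\varepsilon r$. Now let $r\to\infty$.

(d) Under heaping, $S(x)=\pi\{u<x\}$ for $x<0$ and $S(x)=-\pi\{u\ge x\}$ for $x>0$. Thus $S(-1)\ge S(1)$, and
$$\nu(A^+(1))+\nu(A^-(1))=S(2)-S(1)+S(-1)-S(-2)\le S(2)-2S(1)+2S(-1)-S(-2).$$
The last expression vanishes for quadratics, so it is at most $20$ for a hidden flow. ∎

### A.6. Proof of Theorem 2

**Part 1: Upper bounds.** Let $h=h_k$ be the first grid point that is at least $D$ in case (a), and at least $d$ in cases (b) and (c). In each case $h^2$ is at most a constant times the claimed rate, so we may assume that $h\le1/2$. By (A.5) and (A.6), it suffices to bound $s$, and to bound $\bar V_k^\pm/h$ on $\mathcal E_z\cap\mathcal G$.

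In case (a), $s\le n^{-2/5}$ and $\bar V_k^\pm=0$.

In case (c), again $s\le n^{-2/5}$. The proof of Proposition 2 bounds $\nu(A^\pm(1))$, over all hidden flows in $\mathcal S$, by a number $C'$ that depends only on $K$ and $\theta$. By (A.9), $\bar V_k^\pm/h\le C'C(1+z)h^2$.

In case (b), let $Q$ be plausible, let $p$ be as in Lemma A.1(b), and put $x_0=\max\{D,h\}$. Both $S_Q$ and $S_P$ vanish at $x_0$, $2x_0$ and $3x_0$. The second identity in (A.2) therefore gives $|b|\le C(1+z)(x_0+s/x_0)$. By (A.1) and the first identity in (A.2),
$$\frac{\nu_Q(A_k^+)+\nu_Q(A_k^-)}h\le6bh+C(1+z)(h^2+s)\le C(1+z)(Dh+h^2+s).$$
The choice of $h_0$ ensures that
$$s\le n^{-2/5}+(D/n)^{1/3},\qquad Dh\le(D/n)^{1/3}+2Dd,\qquad h^2\le n^{-2/5}+4Dd.$$

**Part 2: Lower bounds.** The term $n^{-2/5}$ follows from (A.8). Below, $\eta$ and then $\varepsilon$ are chosen as sufficiently small constants.

*Case (a).* Take a smooth function $\chi$ supported in $[-1,1]$, with $\chi(0)=1$ and $\int_0^1\chi=0$. Let $X^*$ be uniform, let $Y(0)$ be a fair coin, and let $Y(1)$ be Bernoulli with mean $1/2+\varepsilon D^2\chi(X^*/D)$. Set $Y^*=Y(\mathbf 1\{X^*\ge0\})$.

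Units with $X^*\in(0,D)$ receive an independent uniform score in $(0,D)$, and keep their treatment and outcome. This design belongs to $\mathcal P(D)$ and has $\tau^*=\varepsilon D^2$. Its observed distribution is that of $U$. By (A.7), $R_n(d,D)\ge cD^2$.

*Case (c).* Let $P_0$ be the coin design in which $X^*$ is uniform and all units in $(-d,0)$ move to zero. It belongs to $\mathcal P(d)$ in each of the models in (b) and (c). For $d>0$, apply Lemma A.2 with $B=\emptyset$ and $\varphi(x)=\varepsilon d^2\psi(x/d)\mathbf 1\{x<0\}$. There are no stayers where $\varphi>0$, so ${\rm KL}=0$. By (A.7), $R_n(d,D)\ge cd^2$.

*Case (b).* Let $H(x)=\eta D^3\psi(x/D)$ and $f^*=1/2+H'$. This density satisfies Assumption 1. Let units at $u\in(-D,0)$ move to $-u$ with departure density
$$H'(u)=8\eta D|u|(1-u^2/D^2)^3.$$
Since $H'$ is odd, these moves make the scores exactly uniform. In addition, let all remaining units in $(-d,0)$ move to zero. The total flow lies in $\mathcal S_{\rm over}(1)$ and is concentrated on $(-D,D)^2$. Its coin design has the same observed distribution as the design $P_0\in\mathcal P(d)$ of case (c).

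Put $\ell=\max\{d,\min\{D,(nD^2)^{-1/3}\}\}\le D$, and take
$$\varphi(x)=\varepsilon D\ell\,\psi(2x/D)\mathbf 1\{x<0\},\qquad B=\{x:-D/2<x<-\ell\}.$$
Then $|\varphi''|\le4\varepsilon\|\psi''\|_\infty$. On $B$ we have $a=0$ and $g\ge3\eta D\ell$, so Lemma A.2 applies. Outside $B$, the only stayers with $\varphi>0$ lie in $[-\ell,-d]$, where their density is $1/2$. Hence
$$n\,{\rm KL}\le2\varepsilon^2nD^2\ell^2(\ell-d)\le2\varepsilon^2,$$
because either $\ell=d$ or $nD^2\ell^3\le1$. By (A.7),
$$R_n(d,D)\ge cD\ell=c\max\big\{Dd,\ \min\{D^2,(D/n)^{1/3}\}\big\}.$$
If $D^2<(D/n)^{1/3}$, then $D<n^{-1/5}$ and $(D/n)^{1/3}<n^{-2/5}$. In that case the term $(D/n)^{1/3}$ is covered by (A.8). ∎

### A.7. Proof of Theorem 3

**Part 1: Upper bound.** Let $h=h_k$ be the first grid point strictly above $\delta(P)$. Then $h\le n^{-1/5}+2\delta(P)$ and $s\le h^2$. By monotonicity, $\gamma(x)\le h^2$ for $|x|\ge h$. We may assume that $h^2\le\underline f/2$, since the claim is otherwise trivial.

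On $\{h\le|x|<1\}$, the density of $X$ is within $h^2$ of $f^*$. The movers that start below $-h$ have total mass at most $h^2$, so $P(|X|\le x)\le2\bar fx+h^2$ for $x\ge h$. Lemma A.1 therefore applies.

Work on $\mathcal E_z\cap\mathcal G$, let $Q$ be plausible, and let $p$ be as in Lemma A.1(b). The function $S_Q$ is convex on $(0,\infty)$, and
$$S_P(h)-2S_P(2h)+S_P(3h)\le\nu_P(A_k^+)\le h^3.$$
By (A.2),
$$0\le S_Q(h)-2S_Q(2h)+S_Q(3h)\le h^3-2bh^2+C(1+z)h^3,$$
so $b\le C(1+z)h$. Equations (A.1) and (A.2) now give
$$\nu_Q(A_k^+)+\nu_Q(A_k^-)\le2h^3+6bh^2+C(1+z)h^3\le C(1+z)h^3.$$
The claim follows from (A.5) and (A.6).

**Part 2: Lower bound.** The design $P$ is a coin design, so (A.8) gives the term $n^{-2/5}$. Suppose that $\ell=\delta(P)/2>0$. By the definition of $\delta(P)$ and monotonicity, $\gamma\ge\ell^2$ on $B=(0,\ell)$ or on $B=(-\ell,0)$. In the first case $g=0$ on $B$, and in the second case $a=0$ on $B$.

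Let $\varphi(x)=\varepsilon\ell^2\psi(x/\ell)$ on that side of the cutoff, and $\varphi=0$ on the other side. For a small constant $\varepsilon$, Lemma A.2 applies with ${\rm KL}=0$. By (A.7), $\mathbb E_P|\mathcal C|\ge c\,\delta(P)^2$. ∎
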